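# Last-iterate privacy of cyclic DP-SGD when a record is inserted or deleted

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyclic DP-SGD reads a stored list of records in consecutive batches. Its known last-iterate privacy bounds compare two lists that differ at one position. Deleting a record, however, moves every later record forward and can change every batch. Existing analyses must then charge for all $T$ iterations.

We determine the cost of such an edit for smooth nonconvex composite losses with gradient clipping. Let $\rho\le1$ be the stepsize times the smoothness constant, and consider $E$ passes of $\ell$ batches. When the noise floor is below the clipping norm, the Rényi privacy loss, in units of one step, is $O(E/\ell+\log\ell+\rho T)$. Without a regularizer it is $O(1+E/\ell+\rho^2T)$. For large batches, the first bound is optimal and the second is optimal up to the additive one. The gap between $\rho$ and $\rho^2$ is already produced by projection onto a disc. Some condition on the noise is necessary: as the dimension grows, $T$-fold composition becomes exactly tight.

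## 1 Introduction

A differential privacy (DP) guarantee compares the outputs of an algorithm on neighboring datasets. If the algorithm reads its data in a fixed order, the definition of neighbors must also say what happens to the positions of the other records.

Kong and Ribero [16] study such an algorithm: differentially private stochastic gradient descent (DP-SGD) with cyclic batches, clipped gradients and a proximal step. They bound the Rényi DP (RDP) of its last iterate when one record is replaced and all others stay in place. The two runs then differ at one step per pass.

Stored data often changes in another way. When a record is removed from a file, the gap closes. When a record is modified in a sorted file, it moves. In both cases one record can cross each batch boundary, and the runs can differ at every step. We ask how private the last iterate is under these changes. Our RDP bounds for the unmodified algorithm show that:

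1. with a convex regularizer, the shift costs order $\rho$ per iteration, and we identify the leading constant;
2. with no regularizer, it costs order $\rho^2$ per iteration, and clipped convex losses attain this;
3. with unclipped convex losses, its total cost is logarithmic in $T$;
4. no dimension-free bound for smooth losses improves on composition, however small the stepsize is.

### 1.1 Background

**Problem of interest.** Given a list $S=(f_1,\dots,f_k)$ of smooth losses and a convex function $h$, the training problem is
$$\min_{x\in\mathbb R^n}\ \frac1k\sum_{i=1}^kf_i(x)+h(x).$$

**Common terminology.** Lists $S,S'$ of length $k$ are *edit neighbors* if they become equal after one entry is removed from each. They are *swap neighbors* if the two entries can be taken at the same position. Edit neighbors cover the addition or removal of a record when lists are padded at the end with zero losses.

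**DP-SGD variant.** Write $k=b\ell$ and $T=E\ell$. Let $B_1,\dots,B_\ell$ be the consecutive blocks of $b$ indices, and put $B_{t+\ell}=B_t$. With independent $N_t\sim\mathcal N(0,\sigma^2I)$, Algorithm 1 of [16] computes
$$Y_t=X_{t-1}-\frac\lambda b\sum_{i\in B_t}\mathrm{Clip}_C(\nabla f_i(X_{t-1}))+N_t,\qquad X_t=\operatorname{prox}_{\lambda h}(Y_t),\tag{1}$$
and releases $X_T$. Here $\mathrm{Clip}_C$ is the projection onto the ball of radius $C$, and $\operatorname{prox}_{\lambda h}(y)$ minimizes $\lambda h+\frac12\|\cdot-y\|^2$. The output on $S'$, from the same $X_0$, is denoted $X_T'$.

**Common notation.** The Rényi divergence of order $\alpha>1$ is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_P(dP/dQ)^{\alpha-1}$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $H_T=\sum_{j\le T}1/j$. For losses with $\beta$-Lipschitz gradients, set
$$\mu=\frac{\lambda C}{b\sigma},\qquad\rho=\lambda\beta,\qquad L=1+\rho,\qquad\nu=\frac{\beta n\sigma^2}{\lambda C^2}=\frac{\rho n}{b^2\mu^2}.$$
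Thus $1/\mu$ is the noise multiplier. The usual descent analysis of noisy gradient descent bounds the squared gradient norm up to a noise floor $\beta n\sigma^2/\lambda=\nu C^2$. The condition $\nu\le1$ says that this floor does not exceed the squared clipping norm.

We use the function $\theta_L$ of [16] and two quantities built from it:
$$\theta_L(j)=\Big(\sum_{i=0}^{j-1}L^{-2i}\Big)^{-1},\qquad\Lambda=1+E\,\theta_L(\ell),\qquad\Theta=\sum_{j=1}^T\theta_L(j).$$
The function $\theta_L$ is nonincreasing. Since $\theta_L(j)=1-L^{-2}+(\sum_{i=1}^jL^{2i})^{-1}$, we have
$$\max\{1/j,\ 1-L^{-2}\}\le\theta_L(j)\le1/j+1-L^{-2}.\tag{2}$$

### 1.2 Outline of approach

An edit replaces at most one record in each batch, so composition gives
$$D_\alpha(X_T\|X_T')\le2\alpha\mu^2T.\tag{3}$$
Privacy amplification by iteration (PABI) [14] uses only the size of the discrepancy at each step. On an unbounded domain, without strict contraction, it does not improve (3). Our argument also uses the direction of the discrepancy.

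*Pending gradients.* A record that crosses a boundary is used one step earlier in one run than in the other. We correct the difference of the runs by this pending gradient, after which the leading discrepancies telescope.

*The proximal step.* A projection can erase the gradient in one run before the other run applies it, so the telescoping is imperfect. Firm nonexpansiveness shows that these errors add in squares. This produces $\Theta$.

*The noise between two uses.* The two runs evaluate the crossing record at points separated by a noise vector of length about $\sigma\sqrt n$. When $h=0$, a heat kernel estimate shows that the resulting errors largely cancel over time.

### 1.3 Related work

**Convex setting.** PABI is due to Feldman, Mironov, Talwar and Thakurta [14]. Altschuler and Talwar [1] and Bok, Su and Altschuler [7] prove convergent bounds, including for cyclic batches, on bounded domains or under strong convexity. These works treat swap neighbors.

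**Nonconvex setting.** The swap bounds of [16] have the form $O(\alpha\mu^2\Lambda)$, with $L$ a Lipschitz constant of the update. Chien and Li [10] obtain convergent bounds on bounded domains. Annamalai [3] constructs unrestricted nonconvex losses for which hiding iterates does not help subsampled DP-SGD. The losses in our lower bounds are smooth, so they do enjoy the swap bounds.

**Other neighboring relations.** Chua et al. [11] point out that fixed batches do not fit add/remove adjacency, and use the zero-out relation of [15], which preserves positions. Andersson et al. [2] study edit-neighboring streams under continual observation. The closest work in subject is that of Chan, Shi, Zhao and Zhou [9]. They protect DP-SGD against an edit by adding a randomized buffer with its own privacy budget. We know of no earlier last-iterate analysis of edits with deterministic batch boundaries.

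**Summary table.** Bounds on $D_\alpha/(\alpha\mu^2)$ are shown up to constants, for $\rho\le1$, $\ell\ge3$ and the orders $\alpha$ allowed in Section 2.

| Source | Neighbors | Setting | Bound |
|---|---|---|---|
| [16] | swap | $L$-Lipschitz update | $1+E\theta_L(\ell)$ |
| Composition | edit | any | $T$ |
| Theorem 2.1 | edit | convex $h$, $\nu\le1$ | $E/\ell+\log\ell+\rho T$ |
| Theorem 2.2 | edit | $h=0$, $\nu\le1$ | $1+E/\ell+\rho^2T$ |
| Theorem 2.3 | edit | convex unclipped losses, convex constraint | $E/\ell+(1+b\rho+b\nu)\log T$ |

**Technical nuances.** Several ingredients come from earlier work. Steering one process onto another by shifting its noise appears in [4, 7], and our steering weights are the residuals of [16] in feedback form. Correcting for a pending gradient is the virtual-iterate device used for delayed SGD [17]. For smooth noiseless SGD, reordering is known to act at second order in the stepsize; see, for example, [18].

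The closest work in technique is that of Bravo, Flores-Mella and Guzmán [8]. They extend PABI to maps with modulus of continuity $\sqrt{c\delta^2+c'}$, which arise from nonsmooth convex losses [5], and obtain harmonic sums. Here a recursion of that shape comes from the interaction of the proximal step with the shifted batches. It also carries unbounded random errors.

**Organization.** Section 2 states the results. Appendix A proves the upper bounds, and Appendix B proves the lower bounds.

## 2 Privacy bounds for DP-SGD under edits

Throughout, $S$ and $S'$ are edit neighbors, and we assume:

- **(A1)** $h$ is proper, lower semicontinuous and convex, and $X_0$ minimizes $h$.
- **(A2)** Every loss in $S$ and $S'$ has a $\beta$-Lipschitz gradient on $\mathbb R^n$, where $\beta>0$.

Assumption (A1) covers convex constraints with a feasible start, and norm or elastic-net penalties with $X_0=0$. We begin with a general regularizer.

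**Theorem 2.1.** If $1<\alpha<b/(5\rho)$, then
$$D_\alpha(X_T\|X_T')\le\frac{\alpha\mu^2}{2(1-5\alpha\rho/b)}\Big[\sqrt\Theta+5\sqrt\Lambda+5\rho\sqrt T+2\sqrt{\nu\rho T}\Big]^2.$$

Without a regularizer, the first term disappears and the last one shrinks.

**Theorem 2.2.** If $h=0$ and $1<\alpha<b/(20\rho)$, then
$$D_\alpha(X_T\|X_T')\le\frac{\alpha\mu^2}{2(1-20\alpha\rho/b)}\Big[14\sqrt\Lambda+9\rho\sqrt T+8\sqrt{\nu\rho\Theta}\Big]^2.$$

The third bound concerns the classical setting of PABI.

**Theorem 2.3.** Let $h$ be the indicator of a closed convex set. Suppose all losses are convex, with gradients of norm at most $C$ on that set. If $\rho\le1$ and $1<\alpha\le\frac1{10}\sqrt{b/\rho}$, then
$$D_\alpha(X_T\|X_T')\le\alpha\mu^2\Big[5\sqrt{1+E/\ell}+\big(\sqrt2+\sqrt{b\rho}+\sqrt{b\nu}\big)\sqrt{H_T}\Big]^2.$$

For the lower bounds, let $\mathcal E$ be the supremum of $2D_\alpha(X_T\|X_T')/(\alpha\mu^2)$ over all $h$, $X_0$ and edit neighbors satisfying (A1)–(A2). Let $\mathcal E_0$ be the same supremum with $h=0$. By (3), $\mathcal E_0\le\mathcal E\le4T$.

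**Theorem 2.4.** Fix $\alpha>1$, $\mu>0$, $\rho\in(0,1]$, $E\ge1$ and $\ell\ge3$.

(a) For all $b$ and $n$, we have $\mathcal E_0\ge4E/\ell$.

(b) For fixed $n\ge\ell-1$, nonnegativity constraints give $\liminf_{b\to\infty}\mathcal E\ge\sum_{j=1}^{\ell-1}\theta_L(j)$.

(c) For fixed $n\ge2$, a disc constraint gives $\liminf_{b\to\infty}\mathcal E\ge(1-2/\ell)^2(1-L^{-2})T$.

(d) For fixed $n\ge2$, convex losses give $\liminf_{b\to\infty}\mathcal E_0\ge(1-2/\ell)^2\rho^2T/9$.

(e) Let $n\to\infty$, with $b=b(n)$ such that $\nu\to\nu_*\in(0,\infty]$. Then $\liminf\mathcal E_0\ge4\min\{T,c\rho\nu_*\}$ for an absolute constant $c>0$. In particular, $\mathcal E_0\to4T$ for every fixed $b$.

**Corollary 2.5.** In the setting of Theorem 2.4, for fixed $n\ge\ell$ and all sufficiently large $b$,
$$\mathcal E\asymp\frac E\ell+\log\ell+\rho T,\qquad\frac E\ell+\rho^2T\lesssim\mathcal E_0\lesssim1+\frac E\ell+\rho^2T.$$
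The upper bounds hold for all $b,n$ with $\nu\le1$ and $\alpha\le b/(40\rho)$.

Moreover, let $b\to\infty$ first, and then $\rho\to0$ and $\ell\to\infty$. Then $\mathcal E/\Theta\to1$ in each of two cases: when $E=1$, and when both $\rho\ell^2$ and $\rho T/\log T$ tend to infinity.

We close with four remarks. First, the record deleted in (b)–(d) has zero loss. The whole privacy loss in those examples comes from the displacement of other records.

Second, take $\ell=10^4$, $E=10$, $\rho=10^{-3}$, $\nu\le0.1$ and $\alpha\le b$. In units of $\alpha\mu^2$, composition gives $200{,}000$, Theorem 2.1 gives less than $400$, and the large-batch lower bound (c) is about $100$. A swap costs at most $20$, even if every iterate is released.

Third, the proof of Theorem 2.1 allows $L$ to be any Lipschitz constant in $[1,1+\rho]$ of the gradient updates. For $C$-Lipschitz, $m$-weakly convex losses with $m\le\beta$ and $\rho\le1$, one may take $L=1+\lambda m$.

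Finally, we do not determine the optimal dependence on $\nu$ when $\nu>1$, although (e) matches the $\nu$-term of Theorem 2.2, capped at $T$, up to a logarithm when $\rho T\le1$. Nor do we claim that the coefficient of $H_T$ in Theorem 2.3 is optimal.

## A Derivation of the upper bounds

Dividing the iterates by $\sigma$ preserves $\mu,\rho,\nu$, so in this appendix we take $\sigma=1$. Put $\eta=\rho/b$, and note that $\eta^2n=\nu\rho\mu^2$. For a sequence $a=(a_t)_{t\le T}$, write $\|a\|^2=\sum_t\|a_t\|^2$.

### A.1 General operator analysis

Let $P$ be the standard Gaussian law of $N=(N_1,\dots,N_T)$. For another law $Q$ of $N$, write
$$\tau=\sqrt{2\,\mathrm{KL}(Q\|P)},\qquad\|V\|_Q=(\mathbb E_Q\|V\|^2)^{1/2}.$$
We only consider laws with $\tau<\infty$. Talagrand's inequality [19] states that $W_2(Q,P)\le\tau$. Hence every linear map $A$ satisfies
$$\|AN\|_Q\le\|A\|_F+\|A\|_{\rm op}\,\tau.\tag{4}$$
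We also use the Gibbs variational formula
$$\log\mathbb E_Pe^F=\sup_Q\{\mathbb E_QF-\mathrm{KL}(Q\|P)\},\tag{5}$$
which holds for any reference probability law $P$.

Call $a$ *predictable* if each $a_t$ is a measurable function of $N_1,\dots,N_{t-1}$. The triangular map $N\mapsto N+a$ is then a bijection preserving Lebesgue measure. Let $P^a$ be the law of $N$ under which $N+a$ is standard Gaussian. Then
$$\log(dP/dP^a)=\langle a,N\rangle+\tfrac12\|a\|^2.$$

**Lemma A.1.** Let $a$ be predictable, and suppose $\|a\|_Q\le B+\kappa\tau$ for every $Q$. Then:

(a) $\mathrm{KL}(Q\|P^a)\le\frac12(\tau+\|a\|_Q)^2$ for every $Q$;

(b) $D_\alpha(P\|P^a)\le\dfrac{\alpha B^2}{2[1-(\alpha-1)\kappa(2+\kappa)]}$ whenever the denominator is positive.

*Proof.* (a) Predictability gives $\mathbb E_P\exp(c\langle a,N\rangle-c^2\|a\|^2/2)=1$ for every $c>0$. By (5),
$$\mathbb E_Q\langle a,N\rangle\le\frac{\tau^2}{2c}+\frac c2\|a\|_Q^2.$$
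Optimizing over $c$ bounds the left side by $\tau\|a\|_Q$. Now use $\mathrm{KL}(Q\|P^a)=\tau^2/2+\mathbb E_Q\log(dP/dP^a)$.

(b) Apply (5) to $F=(\alpha-1)\log(dP/dP^a)$, and use (a):
$$D_\alpha(P\|P^a)\le\frac12\sup_{\tau\ge0}\Big\{\big(B+(1+\kappa)\tau\big)^2-\frac{\alpha}{\alpha-1}\tau^2\Big\}.$$
The maximum of this quadratic is the stated value. ∎

We next describe the steering weights. For $L\ge1$, put $\gamma_t=\theta_L(T-t+1)$ for $0\le t\le T$, so that $\gamma_T=1$. Let $K$ be the lower triangular $T\times T$ matrix with $K_{tj}=L^{j-t}\gamma_j$ for $j\le t$. It acts coordinatewise on sequences of vectors.

**Lemma A.2.** The following statements hold.

(a) If $\omega_0=0$ and $\omega_t=L(1-\gamma_{t-1})\omega_{t-1}+d_t$, then $\gamma_t\omega_t=(Kd)_t$.

(b) We have $\|K\|_{\rm op}\le2$. Column $j$ of $K$ has squared norm $\gamma_j$, so $\|K\|_F^2=\Theta$.

(c) If $I\subseteq\{1,\dots,T\}$ is a residue class modulo $\ell$, then $\|K\mathbf 1_I\|^2\le6\Lambda$.

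(d) If nonnegative scalars satisfy $\omega_0=0$ and $\omega_t\le\sqrt{L^2(1-\gamma_{t-1})^2\omega_{t-1}^2+p_t^2}+d_t$, then
$$\Big(\sum_t\gamma_t^2\omega_t^2\Big)^{1/2}\le\Big(\sum_t\gamma_tp_t^2\Big)^{1/2}+\|Kd\|.$$

*Proof.* The identity $1/\theta_L(j+1)=1+L^{-2}/\theta_L(j)$ gives $L^2\gamma_t(1-\gamma_{t-1})=\gamma_{t-1}$. Since $\gamma_T=1$, it follows that every real sequence with $\omega_0=0$ satisfies
$$\sum_t\gamma_t^2\omega_t^2=\sum_t\gamma_t\big[\omega_t^2-L^2(1-\gamma_{t-1})^2\omega_{t-1}^2\big].\tag{6}$$

(a) We have $\gamma_t\omega_t=L^{-1}\gamma_{t-1}\omega_{t-1}+\gamma_td_t$. Iterate this relation.

(b) Applying (6) to the sequence in (a) gives
$$\|Kd\|^2=\sum_t\gamma_t(2\omega_td_t-d_t^2)\le2\langle Kd,d\rangle,\tag{7}$$
so $\|K\|_{\rm op}\le2$. Column $j$ has squared norm $\gamma_j^2\sum_{i=0}^{T-j}L^{-2i}=\gamma_j$.

(c) For $j\in I$, monotonicity of $L^{-i}$ and the bound $L^{-i}\le L^{-2\lfloor i/2\rfloor}$ give
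$$\sum_{t\in I,\,t\ge j}L^{j-t}\le1+\frac1\ell\sum_{i=0}^{T-j}L^{-i}\le1+\frac2{\ell\gamma_j}.$$
Every $j\in I$ except the last has $\gamma_j\le\theta_L(\ell)$. By (7) and (2),
$$\|K\mathbf 1_I\|^2\le2\big(1+E\theta_L(\ell)+2E/\ell\big)\le6\Lambda.$$

(d) Let $\hat\omega$ solve the recursion in (a). Define $\bar\omega_t\ge0$ by $\bar\omega_0=0$ and $\bar\omega_t^2=L^2(1-\gamma_{t-1})^2\bar\omega_{t-1}^2+p_t^2$. Since $\sqrt{(x+y)^2+p^2}\le\sqrt{x^2+p^2}+y$ for $y\ge0$, induction gives $\omega_t\le\bar\omega_t+\hat\omega_t$. Apply (6) to $\bar\omega$, part (a) to $\hat\omega$, and the triangle inequality. ∎

The last tool is the Davies–Gaffney estimate [12], whose short proof we recall.

**Lemma A.3.** Let $\psi:\mathbb R^n\to\mathbb R$ be bounded and $c$-Lipschitz, and let $Z\sim\mathcal N(0,I)$. The operator
$$(\mathcal T_\psi f)(x)=\mathbb E\big[e^{\psi(x+Z)-\psi(x)}f(x+Z)\big]$$
has norm at most $e^{c^2/2}$ on $L^2(\mathbb R^n,dx)$.

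*Proof.* Let $g_s=e^{s\Delta/2}(e^\psi f)$, so that $\mathcal T_\psi f=e^{-\psi}g_1$. Integration by parts gives
$$\frac d{ds}\int e^{-2\psi}g_s^2=\int e^{-2\psi}\big(2g_s\langle\nabla\psi,\nabla g_s\rangle-\|\nabla g_s\|^2\big)\le c^2\int e^{-2\psi}g_s^2.$$
Apply Grönwall's inequality on $[0,1]$. ∎

### A.2 SGD operator analysis

Associate to a loss $f$ the field $v=\frac\lambda b\mathrm{Clip}_C\circ\nabla f$. It is bounded by $\mu$ and is $\eta$-Lipschitz. Let $F_t$ and $F_t'$ be the sums of these fields over batch $t$ of $S$ and $S'$. They are bounded by $b\mu$ and are $\rho$-Lipschitz.

The $k-1$ common records move by at most one position, and all that move do so in the same direction. Hence at most one crosses the boundary between batches $t$ and $t+1$, and none crosses between passes. If the crossing record has field $v$, put $u_t=v$ when $S'$ uses it at step $t$, and $u_t=-v$ when $S$ does. If there is no such record, put $u_t=0$. Then
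$$F_t'=F_t+u_t-u_{t-1}+r_t,\qquad u_0=u_T=0.\tag{8}$$
The field $r_t$ accounts for the deleted and inserted records, each of which is used on one residue class of steps. We also write $r_t$ for its value at the current iterate. Since $K$ has nonnegative entries and $2\sqrt6<5$, Lemma A.2(c) gives
$$\|Kr\|\le\big\|K(\|r_t\|)_{t}\big\|\le5\mu\sqrt\Lambda.\tag{9}$$

Let $(Y_t,X_t)$ be the run (1) on $S$. Let $(\tilde Y_t,\tilde X_t)$ be the run on $S'$ with noise $N_t+a_t$, where the predictable sequence $a$ will be chosen later. Define the pending gradients $U_0=0$ and $U_t=u_t(X_{t-1})$, and the corrected differences
$$w_t=\tilde Y_t-Y_t+U_t,\qquad z_t=\tilde X_t-X_t+U_t,\qquad w_0=z_0=0.$$
Put $e_1=0$ and $e_t=u_{t-1}(X_{t-1})-u_{t-1}(X_{t-2})$ for $t\ge2$. By (8), $w_t=W_t+a_t$, where
$$W_t=z_{t-1}-\big[F_t'(\tilde X_{t-1})-F_t'(X_{t-1})\big]+e_t-r_t(X_{t-1}).\tag{10}$$
The sequence $W$ is predictable. We set $W_0=0$.

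If $w_T=0$ identically, then $\tilde X_T=X_T$, because $U_T=0$. Under $P^a$, the variable $\tilde X_T$ has the law of the output on $S'$. Data processing therefore gives
$$w_T\equiv0\quad\Longrightarrow\quad D_\alpha(X_T\|X_T')\le D_\alpha(P\|P^a).\tag{11}$$

**Lemma A.4.** For every realization of the noise:

(a) $\|z_t\|^2\le\|w_t\|^2+\|U_t\|^2\le\|w_t\|^2+\mu^2$;

(b) $\|e\|\le\rho\mu\sqrt T+\eta\|N\|$.

*Proof.* (a) The inputs of the proximal map differ by $w_t-U_t$, and its outputs differ by $z_t-U_t$. Firm nonexpansiveness [6, Theorem 6.42] gives $\langle z_t-U_t,w_t-z_t\rangle\ge0$. The claim follows from the identity
$$\|z\|^2+\|w+U-z\|^2=\|w\|^2+\|U\|^2-2\langle z-U,w-z\rangle.$$

(b) Let $\Delta_t=X_t-X_{t-1}$. Since $Y_t-X_t\in\lambda\partial h(X_t)$,
$$\|\Delta_t\|^2\le\langle Y_t-X_{t-1},\Delta_t\rangle+\lambda h(X_{t-1})-\lambda h(X_t).$$
Sum over $t$ and use $h(X_0)\le h(X_T)$. Cauchy–Schwarz gives $\|\Delta\|\le b\mu\sqrt T+\|N\|$. Finally, $\|e\|\le\eta\|\Delta\|$. ∎

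When $h=0$, the errors $e_t$ also cancel over time.

**Lemma A.5.** If $h=0$, then for every $Q$,
$$\|Ke\|_Q\le2\mu+4\eta\big(\tau+b\mu\sqrt T+\sqrt{n\Theta}\big).$$

*Proof.* Translate so that $X_0=0$. Let $\bar e$ be $e$ with $e_2$ replaced by zero. Since $\|e_2\|\le2\mu$, Lemma A.2(b) gives $\|K(e-\bar e)\|\le2\mu$.

Let $G$ be the law $P^a$ for the shift $a_t=-F_t(X_{t-1})$. Under $G$, the process $(X_t)$ is a standard Gaussian random walk. Put $D=\tau+b\mu\sqrt T$. Lemma A.1(a) and (4) give
$$\mathrm{KL}(Q\|G)\le D^2/2,\qquad\|X_T\|_Q\le\sqrt T(\sqrt n+D).\tag{12}$$

Fix $g\in(\mathbb R^n)^T$. Set $\psi_t=\langle g_{t+1},u_t(\cdot)\rangle$ for $2\le t<T$, and $\psi_T=0$. For $t<T$, the function $\psi_t$ is bounded and $\eta\|g_{t+1}\|$-Lipschitz. Also
$$\langle g,\bar e\rangle=\sum_{t=2}^T\big[\psi_t(X_t)-\psi_t(X_{t-1})\big].$$
Let $\varphi$ be the standard Gaussian density and $f(x)=e^{-\|x\|^2/(2T)}$. Then $\|\varphi\|_{L^2}\|f\|_{L^2}=(T/4)^{n/4}$. The Markov property and Lemma A.3 yield
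$$\mathbb E_G\big[e^{\langle g,\bar e\rangle}f(X_T)\big]=\langle\varphi,\mathcal T_{\psi_2}\cdots\mathcal T_{\psi_T}f\rangle_{L^2}\le T^{n/4}e^{\eta^2\|g\|^2/2}.$$

Take $g=K^\top Z/(\sqrt8\,\eta)$, and average over an independent standard Gaussian $Z\in(\mathbb R^n)^T$. This gives
$$\mathbb E_G\exp\Big(\frac{\|K\bar e\|^2}{16\eta^2}-\frac{\|X_T\|^2}{2T}\Big)\le T^{n/4}\det\big(I-\tfrac18KK^\top\big)^{-n/2}\le e^{3n\Theta/8}.$$
The last step uses Lemma A.2(b), the bound $-\log(1-y)\le2y$ on $[0,\frac12]$, and $\log T\le\Theta$.

Applying (5) with reference law $G$, and then (12), we obtain
$$\frac{\|K\bar e\|_Q^2}{16\eta^2}\le\frac{D^2}2+\frac{(\sqrt n+D)^2}2+\frac{3n\Theta}8\le\big(D+\sqrt{n\Theta}\big)^2,$$
because $\Theta\ge1$. ∎

### A.3 RDP bounds

#### A.3.1 Proof of Theorem 2.1

Choose $a_t=-\gamma_tW_t$. Then $w_t=(1-\gamma_t)W_t$, and $w_T=0$.

We have $X_{t-1}+z_{t-1}=\tilde X_{t-1}+U_{t-1}$. Replacing $\tilde X_{t-1}$ by this point in (10) changes $W_t$ by at most $\rho\mu$. Since $I-F_t'$ is $L$-Lipschitz,
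$$\|W_t\|\le L\|z_{t-1}\|+\rho\mu+\|e_t\|+\|r_t\|.$$
By Lemma A.4(a), Lemma A.2(d) applies with $\omega_t=\|W_t\|$, $p_t=L\mu$ and $d_t=\rho\mu+\|e_t\|+\|r_t\|$. With (9) and $\|K\|_{\rm op}\le2$, it gives
$$\|a\|\le L\mu\sqrt\Theta+2\rho\mu\sqrt T+2\|e\|+5\mu\sqrt\Lambda.$$
Now use $L\sqrt\Theta\le\sqrt\Theta+\rho\sqrt T$, Lemma A.4(b), and the bound $\|N\|_Q\le\sqrt{nT}+\tau$ from (4):
$$\|a\|_Q\le\mu\Big[\sqrt\Theta+5\sqrt\Lambda+5\rho\sqrt T+2\sqrt{\nu\rho T}\Big]+2\eta\tau.$$
Since $\eta<1/5$, the value $\kappa=2\eta$ satisfies $(\alpha-1)\kappa(2+\kappa)\le5\alpha\eta$. Lemma A.1(b) and (11) finish the proof. ∎

#### A.3.2 Proof of Theorem 2.2

Here $z_t=w_t$. Put $\Omega_0=0$ and $\Omega_t=Lw_{t-1}+e_t-r_t$, and choose $a_t=(1-\gamma_t)\Omega_t-W_t$. Then $w_t=(1-\gamma_t)\Omega_t$ and $w_T=0$. By Lemma A.2(a), $(\gamma_t\Omega_t)_t=K(e-r)$.

By (10),
$$a_t=-\gamma_t\Omega_t+\rho w_{t-1}+F_t'(\tilde X_{t-1})-F_t'(X_{t-1}),$$
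so $\|a_t\|\le\gamma_t\|\Omega_t\|+2\rho\|w_{t-1}\|+\rho\mu$. By (2), $2\rho(1-\gamma_t)\le(L^2-1)(1-\gamma_t)\le\gamma_t$. Hence $2\rho\|w_t\|\le\gamma_t\|\Omega_t\|$, and
$$\|a\|\le2\|K(e-r)\|+\rho\mu\sqrt T.$$
Lemma A.5, (9) and $\Lambda\ge1$ now give
$$\|a\|_Q\le\mu\Big[14\sqrt\Lambda+9\rho\sqrt T+8\sqrt{\nu\rho\Theta}\Big]+8\eta\tau.$$
Since $\eta<1/20$, the value $\kappa=8\eta$ satisfies $(\alpha-1)\kappa(2+\kappa)\le20\alpha\eta$. Conclude by Lemma A.1(b) and (11). ∎

#### A.3.3 Proof of Theorem 2.3

Use the weights for $L=1$. Thus $\gamma_t=1/(T-t+1)$, $\Theta=H_T$ and $\Lambda=1+E/\ell$. Again choose $a_t=-\gamma_tW_t$.

We first pair the two evaluations of each crossing record. If these records are used later in $S'$, then $v=-u_{t-1}$, when present, is a summand of $F_t'$. Its contribution to (10), together with $e_t$, is $-[v(\tilde X_{t-1})-v(X_{t-2})]$.

If they are used earlier in $S'$, define $U_t=u_t(\tilde X_{t-1})$ instead. Lemma A.4(a) and (11) are unaffected. Formula (10) then holds with $F_t$ in place of $F_t'$, and with $e_t,r_t$ evaluated along $\tilde X$. The record $v=u_{t-1}$ contributes $-[v(\tilde X_{t-2})-v(X_{t-1})]$.

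In both cases, for $t\ge2$,
$$W_t+r_t=z_{t-1}-\sum_{i=1}^b\delta_i,\qquad\delta_i=v_i(x_i)-v_i(y_i),\qquad x_i-y_i=z_{t-1}+\xi_i,$$
where the points $x_i,y_i$ are feasible. Each $\xi_i$ equals $-U_{t-1}$, except that one of them may also contain, up to sign, the increment of one run at step $t-1$. Projection is nonexpansive, so that increment has norm at most $b\mu+\|N_{t-1}\|+\|a_{t-1}\|$. For $t=1$ we have $W_1=-r_1$.

Clipping is inactive at feasible points. Cocoercivity [6, Theorem 5.8] therefore gives $\langle\delta_i,x_i-y_i\rangle\ge\|\delta_i\|^2/\eta$. Since $b\le1/\eta$,
$$\begin{aligned}\|W_t+r_t\|^2&\le\|z_{t-1}\|^2+\sum_i\Big[\big(b-\tfrac2\eta\big)\|\delta_i\|^2+2\langle\delta_i,\xi_i\rangle\Big]\\&\le\|z_{t-1}\|^2+\eta\sum_i\|\xi_i\|^2.\end{aligned}$$
By Lemma A.4(a) and Minkowski's inequality, Lemma A.2(d) applies with $\omega_t=\|W_t\|$, $d_t=\|r_t\|$, $p_1=0$ and
$$p_t=\sqrt2\,\mu+\sqrt\eta\,\big(b\mu+\|N_{t-1}\|+\|a_{t-1}\|\big)\qquad(t\ge2).$$
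It yields
$$(1-\sqrt\eta)\|a\|\le5\mu\sqrt\Lambda+\mu\big(\sqrt2+\sqrt{b\rho}\big)\sqrt{H_T}+\sqrt\eta\,\Big(\sum_{t\ge2}\gamma_t\|N_{t-1}\|^2\Big)^{1/2}.$$
By (4), the last square root has $L^2(Q)$ norm at most $\sqrt{nH_T}+\tau$. Also $\eta n=b\nu\mu^2$ and $\alpha\sqrt\eta\le1/10$.

Thus Lemma A.1 applies with $\kappa=\frac{10}9\sqrt\eta$, and with $B$ equal to $\frac{10}9\mu$ times the bracket in the theorem. We have $(\alpha-1)\kappa(2+\kappa)<\frac14$ and $\frac23(\frac{10}9)^2<1$, so (11) gives the claim. ∎

## B Derivation of the lower bounds

Dividing the iterates by $\lambda C$ and rescaling the losses, we may take $\lambda=C=1$. Then $\beta=\rho$ and $\sigma=1/(b\mu)$. Coordinates not mentioned in a construction are unconstrained and do not enter the losses.

We use two facts from [13]. First, $D_\alpha(\mathcal N(x,s^2)\|\mathcal N(y,s^2))=\alpha(x-y)^2/(2s^2)$. Second, $D_\alpha$ is jointly lower semicontinuous under weak convergence.

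### B.1 Large batches

Let $q_t$ be losses with $\rho$-Lipschitz gradients, and let $c_t$ be vectors with $\|c_t\|\le1$ and $c_1=0$. Both sequences are $\ell$-periodic in $t$.

Batch $t$ of $S$ consists of the linear loss $\langle c_t,\cdot\rangle$ followed by $b-1$ copies of $q_t$. Form $S'$ by deleting the first record and appending a zero loss. Batch $t$ of $S'$ then contains $\langle c_{t+1},\cdot\rangle$ in place of $\langle c_t,\cdot\rangle$.

Put $V_t=\mathrm{Clip}_1\circ\nabla q_t$, and define the noiseless orbit
$$x_0=X_0,\qquad y_t=x_{t-1}-V_t(x_{t-1}),\qquad x_t=\operatorname{prox}_h(y_t).$$

**Lemma B.1.** Suppose the derivatives $A_t=I-DV_t(x_{t-1})$ and $\Pi_t=D\operatorname{prox}_h(y_t)$ exist. With independent standard Gaussians $Z_t$, define $\zeta_0=\delta_0=0$ and
$$\zeta_t=\Pi_t(A_t\zeta_{t-1}+Z_t),\qquad\delta_t=\Pi_t(A_t\delta_{t-1}+c_t-c_{t+1}).$$
Then $\liminf_{b\to\infty}D_\alpha(X_T\|X_T')\ge D_\alpha(\zeta_T\|\zeta_T+\mu\delta_T)$.

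*Proof.* Write $N_t=Z_t/(b\mu)$. Then
$$X_t=\operatorname{prox}_h\Big(X_{t-1}-V_t(X_{t-1})+\tfrac1b\big[V_t(X_{t-1})-c_t+Z_t/\mu\big]\Big).$$
By induction, $b(X_t-x_t)$ converges pointwise in $Z$ to $\xi_t$, where $\xi_0=0$ and
$$\xi_t=\Pi_t\big(A_t\xi_{t-1}+V_t(x_{t-1})-c_t+Z_t/\mu\big).$$
The corresponding limit for $S'$ is $\xi_t+\delta_t$. The vector $\mu\xi_T-\zeta_T$ is deterministic, so lower semicontinuity gives the claim. ∎

Two constructions use the following periodic signs. In each pass, put $\epsilon_j=(-1)^j$ for $2\le j\le2\lfloor(\ell-1)/2\rfloor+1$, and $\epsilon_j=0$ for the other $j\le\ell$. The nonzero signs alternate and sum to zero over a pass. Their total number $T'$ in $T$ steps is at least $(1-2/\ell)T$.

### B.2 Proof of Theorem 2.4

**(a)** Replace the loss $x^{(1)}$ by $-x^{(1)}$, with all other losses zero. The first coordinates of the outputs are Gaussian with variance $T\sigma^2$, and their means differ by $2E/b$. Hence $\mathcal E_0\ge4E^2/T=4E/\ell$.

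For (b) and (c), we specify periodic points $y_t$ and $x_t=\operatorname{prox}_h(y_t)$ with $\|x_{t-1}-y_t\|<1$. We then take $X_0=x_0$ and
$$q_t(x)=\langle x_{t-1}-y_t,x\rangle-\tfrac\rho2\|x-x_{t-1}\|^2.$$
The specified points form the noiseless orbit. Clipping is inactive near it, so $A_t=LI$.

**(b)** Index the coordinates by $j=2,\dots,\ell$, and let $h$ be the indicator of the nonnegative orthant. Put $y_t^{(j)}=-1/4$ if $j\equiv t+1\pmod\ell$, and $y_t^{(j)}=1/4$ otherwise. Then $\|x_{t-1}-y_t\|\le\sqrt5/4$. The matrix $\Pi_t$ sets the coordinate $j\equiv t+1$, if there is one, to zero and fixes the others. For $2\le j\le\ell$, let $c_j$ be the basis vector of coordinate $j$.

In the last pass, coordinate $j$ of both $\zeta$ and $\delta$ is set to zero at step $j-1$. At step $j$, that coordinate of $\delta$ becomes one, and it receives no further input. Hence
$$\delta_T^{(j)}=L^{\ell-j},\qquad\operatorname{Var}\zeta_T^{(j)}=\sum_{i=0}^{\ell-j}L^{2i}.$$
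The coordinates of $\zeta_T$ are independent. The divergence in Lemma B.1 is therefore $\frac{\alpha\mu^2}2\sum_{j=2}^\ell\theta_L(\ell-j+1)$.

**(c)** Let $h$ be the indicator of the centered disc of any radius $0<R\le1/(2\sqrt\rho)$. Choose $\psi\in(0,\pi/2)$ with $L\cos\psi>1$, and set
$$\phi_t=\psi\sum_{j=1}^t\epsilon_j,\qquad\mathbf n_t=(\cos\phi_t,\sin\phi_t),\qquad\mathbf t_t=(-\sin\phi_t,\cos\phi_t).$$
Take $x_t=R\mathbf n_t$ and $y_t=L\cos(\epsilon_t\psi)\,x_t$. The point $y_t$ lies outside the disc and projects to $x_t$. Moreover,
$$\|x_{t-1}-y_t\|^2=R^2\big[1-(1-\rho^2)\cos^2(\epsilon_t\psi)\big]\le2\rho R^2<1.$$
The derivative of the projection is $\Pi_t=\mathbf t_t\mathbf t_t^\top/(L\cos(\epsilon_t\psi))$. Thus $\Pi_tA_t\mathbf t_{t-1}=\mathbf t_t$ and $\|\Pi_t\|_{\rm op}\le1$, which gives $\operatorname{Var}\langle\mathbf t_T,\zeta_T\rangle\le T$.

Take $c_t=-\epsilon_t\mathbf n_{t-1}$. Then $\Pi_tc_{t+1}=0$ and $\langle\mathbf t_t,c_t\rangle=\epsilon_t^2\sin\psi$. Consequently
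$$\langle\mathbf t_T,\delta_T\rangle=\frac{T'\sin\psi}{L\cos\psi}.$$
Apply Lemma B.1, and then let $\cos\psi\downarrow1/L$. This gives $\liminf_b\mathcal E\ge(1-L^{-2})T'^2/T$.

**(d)** Let $h=0$, $x_0=0$ and $m_t=-2^{-1/2}\sum_{j=1}^t\epsilon_j$. Put $q_t=0$ when $\epsilon_t=0$. Otherwise use the convex loss
$$q_t(x)=x^{(1)}+\epsilon_tx^{(2)}+\tfrac\rho2\big(x^{(2)}-m_{t-1}\big)^2.$$
By induction, $x_t^{(2)}=m_t$, and $\nabla q_t(x_{t-1})=(1,\epsilon_t)$ whenever $\epsilon_t\ne0$. For $\|g\|>1$, the derivative of $\mathrm{Clip}_1$ at $g$ is $(I-gg^\top/\|g\|^2)/\|g\|$. Hence, with $\kappa=\rho/\sqrt8$,
$$A_t=\begin{pmatrix}1&\kappa\epsilon_t\\0&1-\kappa\epsilon_t^2\end{pmatrix},\qquad\Pi_t=I.$$

The first row of $A_T\cdots A_{t+1}$ is $(1,p_t)$, where $p_T=0$ and $p_{t-1}=\kappa\epsilon_t+(1-\kappa\epsilon_t^2)p_t$. Because the nonzero signs alternate, backward induction shows that $|p_t|\le\kappa$, and that $p_t$ is zero or has the sign of the next nonzero $\epsilon_j$ with $j>t$. In particular, $\epsilon_tp_t\le0$.

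Take $c_t=(0,\epsilon_t)$. Summation by parts, with $\epsilon_1=\epsilon_{T+1}=0$, gives
$$\delta_T^{(1)}=\sum_t\epsilon_t(p_t-p_{t-1})=-\kappa\sum_t(\epsilon_t^2-\epsilon_tp_t)\le-\kappa T'.$$
Also $\operatorname{Var}\zeta_T^{(1)}=\sum_t(1+p_t^2)\le9T/8$. Lemma B.1 yields $\liminf_b\mathcal E_0\ge\rho^2T'^2/(9T)$.

**(e)** In high dimension, the norm of the accumulated noise reveals the step number. A loss can therefore act in opposite ways at two consecutive steps.

Let $h=0$ and $X_0=0$, and write $x=(x^{(1)},x^\perp)$. For $1\le j\le\ell$, choose a smooth function $\chi_j:\mathbb R\to[-1,1]$ supported in $[-1,T]$ such that, for $1\le t\le T$,
$$\chi_j(t-1)=1\ \text{ if }t\equiv j,\qquad\chi_j(t-1)=-1\ \text{ if }t\equiv j-1\pmod\ell.$$
Using disjoint bumps, its first two derivatives can be bounded by an absolute constant. Put $A=\sigma\sqrt{n/T}$ and
$$q_j(x)=sA\sin\big(x^{(1)}/A\big)\,\chi_j\big(\|x^\perp\|^2/(n\sigma^2)\big).$$
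On the support of the last factor, $\|x^\perp\|\le\sigma\sqrt{nT}$. Its gradient and Hessian therefore have norms $O(1/A)$ and $O(1/A^2)$. It follows that $\|\nabla^2q_j\|_{\rm op}\le c_0s/A$ for an absolute constant $c_0$. Take $s=\min\{1,\rho A/c_0\}$. Then (A2) holds and, since $\nu=\rho n\sigma^2$,
$$s^2T=\min\{T,\ \rho\nu/c_0^2\}.$$

Let batch $j$ of $S$ be $q_j$ followed by $b-1$ zero losses. Form $S'$ by moving the first record to the end. At step $t$, the run on $S$ uses $q_t$ and the run on $S'$ uses $q_{t+1}$, with indices modulo $\ell$.

Each gradient step has length at most $\mu\sigma$. As $n\to\infty$, both runs therefore satisfy
$$X_t^{(1)}/A\to0,\qquad\|X_t^\perp\|^2/(n\sigma^2)\to t$$
in probability. Let $s_*=\lim s$. At every step, the clipped gradient of the nonzero loss converges in probability to $(s_*,0)$ for $S$ and to $(-s_*,0)$ for $S'$.

Thus the first coordinates of the outputs, divided by $\sigma$, converge in law to $\mathcal N(-s_*\mu T,T)$ and $\mathcal N(s_*\mu T,T)$. Data processing and lower semicontinuity give $\liminf\mathcal E_0\ge4s_*^2T$. For fixed $b$ we have $\nu_*=\infty$, and (3) supplies the matching upper bound. ∎

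### B.3 Proof of Corollary 2.5

For $\rho\le1$ we have $\rho/2\le1-L^{-2}\le2\rho$. By (2) and the AM–GM inequality,
$$\Theta\le H_T+2\rho T,\qquad\Lambda\le1+E/\ell+2\rho E\le1+2E/\ell+\rho^2T.$$
Also $H_T\le1+2\log\ell+E/\ell$ and $\rho H_T\le2\rho\sqrt T\le1+\rho^2T$. Substituting these in Theorems 2.1 and 2.2 gives the upper bounds. They apply for large $b$, because $\nu\to0$ when $n$ is fixed. The lower bounds follow from Theorem 2.4(a)–(d) and $\sum_{j<\ell}\theta_L(j)\ge\log\ell$.

For the last assertion, Theorem 2.1 gives
$$\limsup_{b\to\infty}\mathcal E\le\big(\sqrt\Theta+5\sqrt\Lambda+5\rho\sqrt T\big)^2.$$
Since $\Theta\ge\max\{\log T,\rho T/2\}$, we have $\Theta\to\infty$ and $\rho^2T=o(\Theta)$.

If $E=1$, then $\Lambda\le2$, and Theorem 2.4(b) gives the lower bound $\Theta-1$. In the other case,
$$\Lambda\le1+T/\ell^2+2\rho T/\ell=o(\Theta),$$
and (2) gives $\Theta\sim(1-L^{-2})T$. Theorem 2.4(c) then gives the matching lower bound. ∎
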